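# Limits on the Efficient Aggregation of Conflicting Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maynard-Reid and Lehmann escape Arrow's theorem by letting a collective belief state record conflicts. We show that this escape is computationally expensive when the worlds are the $2^m$ assignments to $m$ variables. We fix $k\ge2$ equally ranked sources, each of which orders the worlds by a weighted sum with binary-coded weights. Comparing two worlds under their operator is then $\Sigma_2^p$-complete.

Next, consider any operator that obeys their Pareto and independence conditions and resolves every pair that theirs resolves. If it compares worlds in polynomial time and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then for every $\delta>0$ and infinitely many $m$, a single source is a dictator, up to reported conflicts, on all but $2^{m^\delta}$ pairs. If its comparisons are in $\Pi_2^p$ and $\Sigma_2^p\ne\Pi_2^p$, the same holds with $2^{m+m^\delta}$ pairs, and the leading term of this exponent is optimal. Finally, under the latter complexity assumptions, every anonymous operator obeying just the two conditions sometimes puts almost all worlds into one conflict, on an input where theirs resolves almost all pairs.

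## 1 Introduction

An agent that hears from several equally credible sources needs some way to handle their disagreements. Maynard-Reid and Lehmann [2000] propose belief states in which two worlds may be in *conflict*, and require independence of irrelevant alternatives only for pairs that are not. Their operator $AGR$ pools the sources' opinions and takes the transitive closure. It satisfies their versions of Arrow's conditions, treats equally ranked sources alike, and runs in time polynomial in the number of worlds.

Worlds, however, are truth assignments. An agent monitoring a machine with a hundred components faces $2^{100}$ of them. Its sources may still be very simple: each may regard the components as failing independently, and report one weight per component. The agent would like to compare two diagnoses without listing all the others. Three questions arise: (1) How hard is this for $AGR$? (2) Can another operator do it more cheaply and be as informative? (3) Can one do so by being somewhat less informative?

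The first question has an exact answer. Conditional beliefs under $AGR$ can be decided in $\Sigma_2^p$ whenever the sources are given by circuits. Two sources of the simple kind above already make the problem $\Sigma_2^p$-hard.

The second question is our main concern. We consider every operator that satisfies the modified Pareto and independence conditions and keeps the unconflicted verdicts of $AGR$. We assume no symmetry among sources or among worlds. The difficulty of such an operator is bounded below in terms of the number of pairs, out of roughly $4^m/2$, on which it departs from the rule of one source. With $2^{m^\delta}$ departures for all large $m$ it is coNP-hard, and with $2^{m+m^\delta}$ it is $\Sigma_2^p$-hard, in both cases under reductions with polynomial advice. Polynomially many departures are compatible with polynomial time, and $2^m-1$ are compatible with coNP.

The third question has a negative answer in the worst case, unless $\Sigma_2^p=\Pi_2^p$. Take any anonymous operator that satisfies the two conditions and runs in polynomial time, even with a satisfiability oracle. On some inputs it must declare nearly all worlds to be in one conflict, although every conflict of $AGR$ involves a negligible fraction of them.

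We first fix definitions and review earlier work. We then treat $AGR$, state the general lower bounds, and give the examples that limit them. All proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal W=\{0,1\}^m$. We refer to Maynard-Reid and Lehmann [2000], in its arXiv version, as [ML].

**Definition 1.** A *belief state* is a transitive relation $\prec$ on $\mathcal W$ that is *modular*: $x\prec y$ implies $x\prec z$ or $z\prec y$ for every $z$. Worlds $x,y$ are *in conflict* if $x\prec y$ and $y\prec x$. We write $x\lhd y$, and call the pair *resolved*, if $x\prec y$ and $y\not\prec x$. We write $x\unlhd y$ if $y\lhd x$ fails.

By [ML, Proposition 7], belief states are exactly the relations that divide $\mathcal W$ into linearly ordered *levels*, each fully connected or fully disconnected. We have $x\lhd y$ iff the level of $x$ comes first. In particular, $\unlhd$ is transitive. The conditional belief $Bel(p?q)$ holds if every $\lhd$-minimal model of $p$ satisfies $q$.

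For a set $S$ of ranked sources, $AGRRf(S)$ contains $(x,y)$ if some source puts $x$ before $y$ and no source of higher rank relates the two. The operator of [ML] is the transitive closure $AGR(S)=AGRRf(S)^+$. With equal ranks, it is the closure of the union of the sources.

Our lower bounds use a fixed set $K=\{1,\dots,k\}$ of $k\ge2$ equally ranked sources of a special form.

**Definition 2.** An *additive source* is an affine function $u:\mathcal W\to\mathbb Q$ with coefficients written in binary. It puts $x$ before $y$ if $u(x)<u(y)$, and breaks ties lexicographically. A *profile* is a $k$-tuple of additive sources. The *split* of a pair $(x,y)$ of distinct worlds is the set of sources that put $x$ before $y$.

These sources are the ordinal counterpart of distributions with independent variables, whose negative log-probabilities are affine.

**Definition 3.** An *operator* $f$ assigns a belief state to every profile, for every $m$. The problem $\mathrm{Compare}(f)$ asks, given a profile and worlds $x,y$, whether $x\lhd y$. The operator is *anonymous* if permuting the sources never changes its output. We consider three conditions.

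- *Pareto:* if the split of $(x,y)$ is $K$, then $x\prec y$.
- *IIA:* if $(x,y)$ has the same split at two profiles and is in conflict at neither, then $x\prec y$ holds at both or at neither.
- *Consensus:* call $C\subseteq\mathcal W$ a *common cut* if every source puts all of $C$ before all of $\mathcal W\setminus C$. For such a set, $x\lhd y$ whenever $x\in C$ and $y\notin C$.

The first two are the modified conditions of [ML], required here only on additive profiles. Under $AGR$, we have $x\lhd y$ iff a common cut contains $x$ but not $y$: for the forward direction, take the worlds not reachable from $y$. So Consensus says precisely that $f$ keeps every resolved verdict of $AGR$.

Besides $AGR$, the three conditions hold for $MAJ$, the transitive closure of the majority relation of an odd number of sources.

A reduction *with advice* is a polynomial-time many-one reduction that also receives a polynomially long string depending only on the input length.

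## 3 Weak independence and succinct orders

The condition IIA forbids a pair to be resolved in opposite directions at profiles with the same split. Social Choice knows this requirement as weak independence. Together with Arrow's original Pareto principle, it gives some individual a veto when there are at least four alternatives [Baigent, 1987; Campbell and Kelly, 2000]. With a weaker Pareto principle, there is a rich supply of operators that concentrate power in no one [Coban and Sanver, 2014]. Our results show that, for operators satisfying Consensus, a bound on computation brings the concentration back.

Livson and Prokopenko [2025] show that non-dictatorial, unanimous pairwise rules sometimes produce a cycle through all alternatives. That concerns profiles on which the axioms force a large conflict. Proposition 6 below concerns profiles on which they do not.

On the computational side, hardness is known for many particular revision, merging and voting rules [Eiter and Gottlob, 1992; Konieczny et al., 2004; Lukasiewicz and Malizia, 2019]. The closest result is that reachability in tournaments given by circuits is $\Pi_2^p$-complete [Tantau, 2001; Nickelsen and Tantau, 2005]. Proposition 3 implies that this holds even for the majority tournament of three additive orders. Our main bounds go further by covering every operator allowed by the axioms.

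The proofs borrow several ideas:

- Eggermont and Woeginger [2013] showed that detecting a missing subset sum in an interval is $\Sigma_2^p$-complete. We prove a variant that tolerates repeated items.
- Papadimitriou et al. [2008] used shattering and advice to embed a hard problem in an otherwise unknown mechanism.
- Lemma 2.1 adapts the ultrafilter proof of Arrow's theorem [Kirman and Sondermann, 1972].
- Haviv and Regev [2012] reduced group coloring to a covering problem, as we do in Lemma 6.1.

## 4 The cost of rank-based aggregation

Membership in $AGRRf(S)$ is easy to test, so any difficulty lies in the closure. A small example shows how it arises.

**Example 1.** Two engineers assess a machine with fault variables $x_1,x_2,x_3,e$. They agree on the weights of the first three and disagree about $e$:
$$u_1=U+\tfrac32e,\qquad u_2=U-\tfrac32e,\qquad U=c_1x_1+c_2x_2+c_3x_3.$$
Each value $t$ of $U$ yields a disputed pair, at positions $t$ and $t+\frac32$ on the first engineer's scale. If $c=(1,2,4)$, these disputes overlap, and $AGR$ puts all sixteen worlds in one conflict. If $c=(1,2,5)$, then $4$ is not a subset sum and $\{U\le3\}$ is a common cut. The agent now believes $\neg x_3$.

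Reachability in succinct graphs is PSPACE-complete in general. Modularity keeps $AGR$ far below this, much as completeness does for tournaments.

**Proposition 1.** *For any number of ranked sources whose belief states are given by circuits, deciding $Bel(p?q)$ under $AGR$ is in $\Sigma_2^p$. The same holds for $MAJ$ on additive profiles.*

## 5 Arbitrary operators

### 5.1 Distance from dictatorship

The non-dictatorship condition of [ML] is met as soon as each source is contested somewhere. We need a quantitative version.

**Definition 4.** Source $i$ *controls* a pair of distinct worlds if, for every split of the pair, there is a profile with that split at which $f$ resolves the pair in the direction chosen by $i$. Let $d_f(m)$ be the minimum, over $i\in K$, of the number of unordered pairs that $i$ does not control.

Under IIA, a controlled pair is ordered by $i$ whenever it is not in conflict. Moreover, the other sources cannot force a conflict merely by opposing $i$ on that pair, even unanimously.

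Two sources cannot control the same pair, since a split on which they disagree would violate IIA. Thus every anonymous operator satisfying IIA has $d_f(m)=\binom{2^m}{2}$.

### 5.2 Lower bounds

**Proposition 2.** *Let $f$ satisfy Pareto, IIA and Consensus. Suppose that, for some $0<\delta<1$, we have $d_f(m)\ge2^{m+m^\delta}$ for all large $m$. Then:*

1. *$\mathrm{Compare}(f)$ is $\Sigma_2^p$-hard under reductions with advice.*
2. *If $\mathrm{Compare}(f)\in\Pi_2^p$, then $\Sigma_2^p=\Pi_2^p$.*

The second part covers, in particular, polynomial-time algorithms with a satisfiability oracle. For our two concrete operators, no advice is needed.

**Proposition 3.** *For $AGR$ with any fixed $k\ge2$, and $MAJ$ with any fixed odd $k\ge3$, both comparison and conditional belief on additive profiles are $\Sigma_2^p$-complete under polynomial-time many-one reductions.*

Without an oracle, far fewer departures from dictatorship are affordable.

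**Proposition 4.** *Let $f$ satisfy Pareto, IIA and Consensus. Suppose that, for some $0<\delta<1$, we have $d_f(m)\ge2^{m^\delta}$ for all large $m$. Then $\mathrm{Compare}(f)$ is coNP-hard under reductions with advice. Hence it has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

### 5.3 Operators below the thresholds

For each $m$, let $Q$ be a set of pairs of worlds. Let $f_Q$ be the transitive closure of the first source's order together with all sources' opinions on the pairs in $Q$. When $Q$ contains every pair, this is $AGR$.

**Proposition 5.** *The operator $f_Q$ satisfies Pareto, IIA and Consensus, and $d_{f_Q}(m)\ge|Q|$. Moreover:*

1. *If $Q$ can be listed in time polynomial in $m$, then $\mathrm{Compare}(f_Q)\in\mathrm P$.*
2. *If $Q$ consists of the $2^m-1$ pairs containing the all-zero world, then $\mathrm{Compare}(f_Q)\in\mathrm{coNP}$.*

Unless the polynomial hierarchy collapses, the threshold in Proposition 2 therefore cannot be lowered to $2^m-1$, and that in Proposition 4 cannot be lowered to any polynomial in $m$.

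### 5.4 Giving up Consensus

Pareto and IIA alone are easy to satisfy: put all worlds in conflict. One might hope for an efficient operator that reports only somewhat more conflict than $AGR$. In the worst case, however, the trivial operator is nearly the best available.

**Proposition 6.** *Assume $\Sigma_2^p\ne\Pi_2^p$. Let $f$ satisfy Pareto and IIA, with $\mathrm{Compare}(f)\in\Pi_2^p$. Suppose that $f$ is anonymous or, more generally, that $d_f(m)\ge3.1^m$ for all large $m$. Then for infinitely many $m$ there is a profile at which:*

1. *every level of $AGR$ contains at most a $2^{-\sqrt m}$ fraction of the worlds; and*
2. *$f$ puts at least a $1-2^{-\sqrt m}$ fraction of the worlds in a single conflict.*

## 6 Conclusion

Representing conflicts removes the logical obstacle to non-dictatorial aggregation, but over succinctly described worlds a computational obstacle remains. Among anonymous operators that satisfy Pareto and IIA and are as informative as $AGR$, none is easier than $AGR$, up to reductions with advice. In this sense the construction of [ML] is optimal.

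Our bounds concern the worst case and use large weights. They leave open what happens with weights written in unary, or on typical profiles. We also do not know the least number of departures from dictatorship for which Proposition 6 holds.

## References

N. Baigent. Twitching weak dictators. *Journal of Economics*, 47, 1987.

D. E. Campbell and J. S. Kelly. Weak independence and veto power. *Economics Letters*, 66, 2000.

C. Coban and M. R. Sanver. Social choice without the Pareto principle under weak independence. *Social Choice and Welfare*, 43, 2014.

A. Daniely, M. Schapira, and G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. In *Proc. STOC*, 2015.

C. Eggermont and G. J. Woeginger. Motion planning with pulley, rope, and baskets. *Theory of Computing Systems*, 53, 2013.

T. Eiter and G. Gottlob. On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence*, 57, 1992.

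I. Haviv and O. Regev. Hardness of the covering radius problem on lattices. *Chicago Journal of Theoretical Computer Science*, 2012.

M. G. Karpovsky and V. D. Milman. Coordinate density of sets of vectors. *Discrete Mathematics*, 24, 1978.

A. Kirman and D. Sondermann. Arrow's theorem, many agents, and invisible dictators. *Journal of Economic Theory*, 5, 1972.

S. Konieczny, J. Lang, and P. Marquis. DA² merging operators. *Artificial Intelligence*, 157, 2004.

D. Král'. Group coloring is $\Pi_2^P$-complete. *Theoretical Computer Science*, 349, 2005.

D. Král' and P. Nejedlý. Group coloring and list group coloring are $\Pi_2^P$-complete. In *Proc. MFCS*, 2004.

O. Livson and M. Prokopenko. Arrow's impossibility theorem as a generalisation of Condorcet's paradox. arXiv:2510.09076, 2025.

T. Lukasiewicz and E. Malizia. Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. *Artificial Intelligence*, 272, 2019.

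P. Maynard-Reid II and D. Lehmann. Representing and aggregating conflicting beliefs. In *Proc. KR*, 2000. Full version: arXiv:cs/0203013.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

A. Nickelsen and T. Tantau. The complexity of finding paths in graphs with bounded independence number. *SIAM Journal on Computing*, 34, 2005.

C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. In *Proc. FOCS*, 2008.

L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1976.

T. Tantau. A note on the complexity of the reachability problem for tournaments. ECCC report, 2001.

## A Proofs

### Proof of Proposition 1

Let $R=AGRRf(S)$. It is decidable in polynomial time, and it is modular by [ML, Lemma 13.1]. Write $z\to z'$ if $zRz'$ holds or $z'Rz$ fails. This relation is reflexive and total. We claim that $x\lhd y$ iff there is no $\to$-path from $y$ to $x$.

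If there is no such path, then $xRy$ and there is no $R$-path from $y$ to $x$, so $x\lhd y$. For the converse, it suffices to show that $z\to z'$ implies $z\unlhd z'$. This is clear if $zRz'$. Otherwise $z$ and $z'$ are unrelated by $R$, and modularity gives them the same successors and predecessors. An $R$-path from $z'$ to $z$ then yields one from $z$ to $z'$. This proves the claim. For $MAJ$, the claim is immediate when $\to$ is the majority relation together with equality.

Let $Z$ be the set of worlds reachable from models of $p\wedge\neg q$. By the claim, $Bel(p?q)$ holds iff $p\wedge\neg q$ is unsatisfiable or some model of $p$ lies outside $Z$. The first alternative is in coNP.

For the second, note that every nonempty set has an element with arrows to at least half of that set. Choosing greedily, we obtain $D\subseteq Z$ with $|D|\le m+1$ and
$$Z=\{z: d\to z\text{ for some }d\in D\}.$$
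So we guess $D$ and a model $x$ of $p$. We then check universally that the set defined by $D$ is closed under $\to$, contains all models of $p\wedge\neg q$, and omits $x$. Any set passing this check contains $Z$. ∎

### Proof of Proposition 2

Lemmas 2.1–2.3 use only Pareto and IIA. For $G\subseteq K$, let $E_G$ be the set of pairs $(x,y)$ of distinct worlds such that $x\unlhd y$ at *every* profile where their split is $G$. If $(x,y)\notin E_G$ and $(y,x)\notin E_{K\setminus G}$, then two profiles with the same split resolve the pair in opposite directions. So IIA gives
$$(x,y)\in E_G\quad\text{or}\quad(y,x)\in E_{K\setminus G}\qquad\text{for all }x\ne y.\tag{1}$$
Call $G$ *dense* if $|E_G|\ge4^m/4$. By (1), at least one of $G$ and $K\setminus G$ is dense.

**Lemma 2.1.** *For every $m\ge1$ there are $G_1,G_2,G_3\subseteq K$ with empty intersection such that $G_2$ and $G_3$ are dense and $|E_{G_1}|\ge2^{-k}d_f(m)$.*

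*Proof.* If three dense sets, not necessarily distinct, have empty intersection, take them.

Otherwise, whenever $G$ and $H$ are dense, the complement of $G\cap H$ is not, so $G\cap H$ is dense. There is therefore a least dense set, and it is nonempty. Let $i$ belong to it. No set omitting $i$ is dense, so every set containing $i$ is dense.

Take a pair that $i$ does not control, and a split at which the pair is never resolved in $i$'s direction. Name the worlds so that $i$ puts $y$ before $x$ at this split. Then $(x,y)\in E_G$ for some $G\not\ni i$. Hence some $G_1\not\ni i$ has $|E_{G_1}|\ge2^{-k}d_f(m)$. Take $G_2=G_3=K\setminus G_1$. ∎

We view a pair $(x,y)$ as a word over $\Gamma=\{00,01,10,11\}$, with symbol $x_jy_j$ at variable $j$. A set $F\subseteq\Gamma^m$ *$s$-shatters* a set $I$ of variables if its projection to $I$ contains a product $\prod_{j\in I}\Lambda_j$ with every $|\Lambda_j|=s$. The next lemma is a known type of Sauer bound [Karpovsky and Milman, 1978; Natarajan, 1989; Daniely et al., 2015]. We include the short proof.

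**Lemma 2.2.** *Let $s\in\{2,3,4\}$. If $|F|>(s-1)^m(6m+1)^d$, then $F$ $s$-shatters some set of $d$ variables.*

*Proof.* Let $g(m,d)$ be the largest size of a set that $s$-shatters no $d$ variables. Then $g(m,0)=0$ and $g(0,d)\le1$.

Given such a set $F$, let $F'$ be its projection to the first $m-1$ variables. For each $s$-element $\Lambda\subseteq\Gamma$, let $F_\Lambda$ consist of the words whose extensions by all symbols of $\Lambda$ lie in $F$. Since $t\le s-1+\binom ts$ for $0\le t\le4$,
$$|F|\le(s-1)|F'|+\sum_\Lambda|F_\Lambda|.$$
The set $F'$ $s$-shatters no $d$ variables, and each of the at most six sets $F_\Lambda$ $s$-shatters no $d-1$ variables. By induction,
$$g(m,d)\le(s-1)^m\big((6m-5)^d+6(6m-5)^{d-1}\big)\le(s-1)^m(6m+1)^d.\qquad∎$$

We may replace any variable by its negation, since this preserves affine functions. A *frame* consists of a set $I$ of variables, some possibly negated, and sets $\Lambda_j\subseteq\Gamma$ for $j\in I$, such that:

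- $|\Lambda_j|\ge3$ and $00\in\Lambda_j$ for every $j$;
- the projection to $I$ of each of $E_{G_1},E_{G_2},E_{G_3}$ contains $\prod_{j\in I}\Lambda_j$.

We designate six variables of the frame as *steering* variables and the rest as *main* variables. Let $U$ be an integer linear function of the main variables. An integer $t$ is *covered* if $U(z)=U(z')=t$ for two assignments $z,z'$ to the main variables with $z_jz'_j\in\Lambda_j$ for all $j$.

**Lemma 2.3.** *For every frame there are linear functions $g_1,\dots,g_k$ of the steering variables, with integer coefficients of absolute value at most $18$, such that the following holds for every $U$. Let $a,b$ be worlds whose steering variables are all $0$, with $U(a)\le U(b)$. If every integer in $[U(a),U(b)]$ is covered, then $b\unlhd a$ at the profile $u_i=U+g_i$.*

*Proof.* For each source $i$ and $h=1,2,3$, define offsets by
$$\xi_{i,1}=1,\qquad
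\eta_{i,h}=\begin{cases}\xi_{i,h}+1&\text{if }i\in G_h,\\ \xi_{i,h}-7&\text{otherwise,}\end{cases}
\qquad\xi_{i,h+1}=\eta_{i,h}+1.$$
They have absolute value at most $18$. Each $i$ is missing from some $G_h$, so $\eta_{i,3}\le-2$.

Assign two steering variables to each $h$. Choose two different symbols other than $00$, one from each of their sets $\Lambda_j$. These symbols describe a pair of assignments to the two variables. Choose the coefficients of $g_i$ so that the first assignment has value $\xi=\xi_{i,h}$ and the second has value $\eta=\eta_{i,h}$. For symbols $(10,01)$, $(11,01)$ and $(11,10)$, the coefficients are respectively $(\xi,\eta)$, $(\xi,\eta-\xi)$ and $(\eta,\xi-\eta)$.

Let $t$ be covered by $z,z'$. The frame supplies a pair $(x_h^t,y_h^t)\in E_{G_h}$ that reads $(z,z')$ on the main variables, the chosen symbols on the two steering variables for $h$, and $00$ on the other four. Thus
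$$u_i(x_h^t)=t+\xi_{i,h},\qquad u_i(y_h^t)=t+\eta_{i,h}.$$
Its split is exactly $G_h$, so $x_h^t\unlhd y_h^t$.

Every source puts $y_h^t$ before $x_{h+1}^t$ for $h=1,2$. Every source also puts $y_3^t$ before $x_1^{t-1}$ when $t-1$ is covered. By Pareto,
$$x_1^t\unlhd y_1^t\unlhd x_2^t\unlhd y_2^t\unlhd x_3^t\unlhd y_3^t\unlhd x_1^{t-1}.$$
Pareto also gives $b\unlhd x_1^{U(b)}$ and $y_3^{U(a)}\unlhd a$. Descending from $t=U(b)$ to $t=U(a)$ proves the lemma. ∎

In the other direction, *any* linear functions $g_i$ of six variables with coefficients bounded by $18$ satisfy $|g_i|\le108$. So at the profile $u_i=U+g_i$,
$$\text{if $U$ omits }t+1,\dots,t+256,\text{ then }\{U\le t\}\text{ is a common cut.}\tag{2}$$

**Lemma 2.4.** *From a sentence $\forall X\exists Y\varphi$, with $\varphi$ in 3CNF, one can compute in polynomial time positive integers $c_1,\dots,c_N$, with $c_1<c_2$, such that:*

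1. *If the sentence is true, every integer in $[c_1,c_2]$ is a subset sum.*
2. *If it is false, there are $256$ consecutive integers strictly between $c_1$ and $c_2$, none of the form $\sum_j\lambda_jc_j$ with $\lambda_j\in\{0,1,2\}$.*

*Proof.* Add eight unused universal variables $X_1,\dots,X_8$, and let $r$ be the total number of universal variables. Create a group of two items for each variable, one per literal. Create a group of three items, numbered $0,1,2$, for each clause.

Give each item a base-$13$ code, with one digit per group and one further digit per clause. An item has $1$ in the digit of its group. A literal has $1$ in the digit of each clause containing it. Item $j$ of a clause has $j$ in the digit of that clause. All other digits are $0$. The value of an item is $2^{r+1}$ times its code, plus $2^{j-1}$ if it is the positive literal $X_j$. Let $T$ have $1$ in every group digit and $3$ in every clause digit.

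With multiplicities at most $2$, each digit sums to at most $12$ and the low-order parts sum to less than $2^{r+1}$. There are thus no carries. For $0\le t<2^r$, a combination has value $2^{r+1}T+t$ iff:

- it uses exactly one item of each group, once;
- its universal literals spell $t$ in binary; and
- in each clause, the number of chosen literals plus the number of the chosen clause item is $3$.

Such a combination exists iff $\varphi$ is satisfiable with $X=t$. Because of the unused variables, a false sentence fails for $256$ consecutive values of $t$.

Finally, add the items $c_1=2^{r+1}T-1$ and $c_2=2^{r+1}T+2^r$. Every item is at least $c_2-c_1$, so no combination using a new item lies strictly between $c_1$ and $c_2$. ∎

We now prove the proposition. By Lemmas 2.1 and 2.2, $E_{G_1}$ $3$-shatters a set $I_1$ of $\Omega(m^\delta/\log m)$ variables. The projection of $E_{G_2}$ to $I_1$ has at least $4^{|I_1|}/4$ words, so it $4$-shatters some $I_2\subseteq I_1$ of size $\Omega(|I_1|/\log m)$. Likewise, $E_{G_3}$ $4$-shatters some $I\subseteq I_2$ of size $\Omega(m^\delta/\log^3m)$. Each three-element symbol set contains $00$ or $11$, so negating suitable variables gives a frame on $I$.

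Deciding whether a sentence as in Lemma 2.4 is false is $\Sigma_2^p$-complete [Stockmeyer, 1976]. Take $m$ polynomial in the length of the sentence, and large enough that the frame has at least $2N$ main variables. The advice lists the frame's variables, their negations, and the functions $g_i$ of Lemma 2.3.

Let $U$ give weight $c_j$ to two main variables for each $j$, and weight $0$ to the rest. Put $u_i=U+g_i$. Let $a$ and $b$ each have a single variable equal to $1$, belonging to $c_1$ and $c_2$ respectively.

Every subset sum is covered. For an item outside the subset, use $00$ on both of its variables. For an item inside, use $11$ on one variable and $00$ on the other, if either allows $11$. Otherwise both allow $10$ and $01$, and we use one of each.

If the sentence is true, Lemma 2.3 therefore gives $b\unlhd a$. If it is false, (2) and Consensus give $a\lhd b$. This proves part 1.

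The argument for a false sentence works for *every* well-formed advice string, that is, any list of distinct variables, negations, and integer coefficients bounded by $18$. Hence the sentence is false iff $a\lhd b$ for all such strings. If $\mathrm{Compare}(f)\in\Pi_2^p$, this is a $\Pi_2^p$ condition, which proves part 2. ∎

### Proof of Proposition 3

For $AGR$, take $G_1=\{1\}$ and $G_2=G_3=\{2\}$. For $MAJ$, take three majorities with empty intersection; they exist because $3(k-1)/2\ge k$. In both cases each $E_{G_h}$ contains all pairs of distinct worlds. So the first $m-1$ variables form a frame with every $\Lambda_j=\Gamma$, and the preceding reduction needs no advice.

For distinct worlds, $a\lhd b$ is the belief $Bel(p?q)$ where $p$ has models $a,b$ and $q$ has the single model $a$. Proposition 1 gives the upper bounds. ∎

### Proof of Proposition 4

We reduce from unsatisfiability of 3CNF formulas. Let $m$ be a sufficiently large polynomial in the input length, and let $G=G_1$ come from Lemma 2.1. If $|E_G|\ge3^m$, the reduction of Proposition 2 applies, since it used the hypothesis on $d_f$ only to bound $|E_{G_1}|$ from below. The advice records whether this is so.

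Assume from now on that $2^{m^\delta-k}\le|E_G|<3^m$, and put $H=K\setminus G$. By (1), $E_H$ omits fewer than $3^m+2^m$ words. It therefore $4$-shatters every set of at most $\sqrt m$ variables.

Convert the formula into a Subset Sum instance with positive items $c_1,\dots,c_N$ and positive target $T$. We may assume $N+5\le m^{\delta/2}$. Add the items $c_{N+1}=c_{N+2}=T$. The equation $c\cdot z=T$ now has two trivial solutions $A$ and $B$, which select one new item each. Any other solution avoids both new items and solves the original instance.

**Choosing variables.** Some $F\subseteq E_G$ of size at least $|E_G|/(32m)$ has a constant symbol, $01$ or $10$, at one variable $\pi$, and constant symbols at two other variables $\mu,\nu$. By Lemma 2.2, $F$ $2$-shatters $\Omega(m^\delta/\log m)$ variables, necessarily different from these three. At least a sixth of them share the same two-element symbol set. Let $I$ consist of $N+2$ of those, one for each item.

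On that symbol set, the two bits are always equal, or always opposite, or one of them is constant. So after negating suitable variables, for every $z\in\{0,1\}^I$ there is a pair in $F$ whose members $x(z),y(z)$ satisfy
$$x(z)_\pi=0,\qquad y(z)_\pi=1,\qquad y(z)|_I=z,\qquad
x(z)|_I=\begin{cases}z&\text{if }\theta=1,\\ \mathbf 0&\text{if }\theta=0,\\ \mathbf 1-z&\text{if }\theta=-1.\end{cases}$$
Neither $\theta$ nor the order of the two members depends on $z$. Put $\sigma=1$ if $y(z)$ is the first member and $\sigma=-1$ otherwise. Negate $\mu,\nu$ as needed so that second members have $\mu=0$ and first members have $\nu=1$. The variables, their negations, $\theta$ and $\sigma$ form the advice.

**The profile.** For $w\in\mathbb Z^I$ and $\rho\in\mathbb Z$, define an affine function of a world $t$ by
$$\Phi_{w,\rho}(t)=w\cdot t+\rho\,t_\pi-(1-t_\pi)\,w\cdot x(\mathbf 0),$$
where dot products run over $I$. It takes the value $\theta\,w\cdot z$ at $x(z)$, and $w\cdot z+\rho$ at $y(z)$.

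Put $U=\Phi_{c,(\theta-1)T}-\theta T$. This function is integer-valued, and
$$U(x(z))=\theta(c\cdot z-T),\qquad U(y(z))=c\cdot z-T.$$
Hence $U(t)=0$ iff $t$ agrees on $I\cup\{\pi\}$ with $x(z)$ or $y(z)$ for some solution $z$. When $\theta=0$ and $t_\pi=0$, this uses the positivity of the items.

Let $\tau(t)=(t_\mu+t_\nu)/10$. Give all sources in $H$ the function $u$ and all sources in $G$ the function $v$, where
$$u=\sigma(100U+\Phi_{\alpha,4})+\tau,\qquad v=\sigma(100U+\Phi_{\beta,-4})+\tau.$$
The vectors $\alpha,\beta$ vanish except on the two new items. The table gives these two entries, a threshold $\gamma$, and the resulting values at $x(A),y(A),x(B),y(B)$, in that order.

| $\theta$ | $\alpha$ | $\beta$ | $\gamma$ | $\Phi_{\alpha,4}$ | $\Phi_{\beta,-4}$ |
|---|---|---|---|---|---|
| $1$ | $(3,-3)$ | $(3,-3)$ | $-2$ | $3,\,7,\,-3,\,1$ | $3,\,-1,\,-3,\,-7$ |
| $0$ | $(-1,-3)$ | $(7,5)$ | $2$ | $0,\,3,\,0,\,1$ | $0,\,3,\,0,\,1$ |
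| $-1$ | $(-1,-3)$ | $(3,1)$ | $-2$ | $1,\,3,\,3,\,1$ | $-3,\,-1,\,-1,\,-3$ |

In each row, two of the four assignments to $I\cup\{\pi\}$ have $\Phi_{\alpha,4}$-values $1$ and $3$. Extend them by $\nu=1$ and zeros elsewhere. Call the resulting worlds $a,b$, named so that $u(a)<u(b)$.

**Unsolvable instances.** We claim that $\{\sigma u<2\}=\{\sigma v<\gamma\}$. For worlds with $U\ne0$, the sign of $U$ decides membership in both sets, because $|\Phi_{\alpha,4}|$ and $|\Phi_{\beta,-4}|$ are at most $16$. Worlds with $U=0$ are described by the table, where the claim holds with margin $1>\tau$. So this set or its complement is a common cut containing $a$ but not $b$. Consensus gives $a\lhd b$.

**Solvable instances.** We use one more observation.

**Lemma 4.1.** *If $t_\mu=0$, $t'_\nu=1$ and $u(t')-u(t)\ge\frac12$, then $t\unlhd t'$.*

*Proof.* Switch $\mu$ on in $t$ and $\nu$ off in $t'$. Some pair $(r,r')\in E_H$ agrees with the resulting pair on $I\cup\{\pi,\mu,\nu\}$. Pareto gives $t\unlhd r$ and $r'\unlhd t'$. Since $u(r)<u(r')$, the split of $(r,r')$ is $H$ or $K$. In either case $r\unlhd r'$. ∎

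Let $z$ solve the original instance. Let $(s,s')\in F$ be the pair with members $x(z),y(z)$. At these worlds $U=0$, the values of $\Phi_{\alpha,4}$ are $0,4$, and those of $\Phi_{\beta,-4}$ are $0,-4$. By the choice of $\sigma$,
$$v(s)<v(s'),\qquad u(s')<u(a)<u(b)<u(s),$$
and every gap is at least $\frac45$. The split of $(s,s')$ is $G$, so $s\unlhd s'$. With Lemma 4.1 we obtain $b\unlhd s\unlhd s'\unlhd a$.

Thus $a\lhd b$ iff the formula is unsatisfiable. ∎

### Proof of Proposition 5

Call a pair of $Q$ *disputed* if the sources disagree on it. Each disputed pair spans an interval of the first source's order. The closure turns each maximal union of overlapping intervals into a fully connected level, and leaves every other world in a level of its own. So it is a belief state.

Pareto holds because the output contains the first source's order. IIA holds because unconflicted pairs follow that order. Consensus holds because no opinion crosses a common cut backwards. A disputed pair is always in conflict, so no source controls any pair of $Q$.

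For part 1, list the disputed intervals and merge them. For part 2, all the intervals contain the all-zero world $\omega$. Suppose the first source puts $x$ before $y$. They are in conflict iff there are worlds $x'$ at or before $x$ and $y'$ at or after $y$, each equal to $\omega$ or forming a disputed pair with it. This is an NP condition, so $x\lhd y$ is a coNP condition. ∎

### Proof of Proposition 6

A graph with oriented edges is *$\mathbb Z_3$-colorable* if, for every labeling $\psi$ of its edges by $\mathbb Z_3$, some coloring $\chi$ of its vertices by $\mathbb Z_3$ has $\chi(w)-\chi(w')\ne\psi(e)$ on every edge $e=(w,w')$. Deciding this is $\Pi_2^p$-complete [Král' and Nejedlý, 2004; see also Král', 2005].

**Lemma 6.1.** *From a graph one can compute in polynomial time integers $M\ge256$ and $c_1,\dots,c_N\in[0,M)$ such that:*

1. *If the graph is $\mathbb Z_3$-colorable, every residue modulo $M$ is a subset sum.*
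2. *Otherwise, there are $256$ consecutive residues, none of which is a subset sum.*

*Proof.* Assign to the edges distinct primes $q_e\ge17$ of polynomial magnitude, and put $r_e=\lfloor q_e/3\rfloor$. We first define items in $\prod_e\mathbb Z_{q_e}$. For each vertex, take two copies of the vector with $r_e$ on its outgoing edges, $-r_e$ on its incoming edges, and $0$ elsewhere. For each edge, take $q_e-4$ copies of its unit vector.

A choice of vertex items amounts to a coloring $\chi$ by $\{0,1,2\}$. Its contribution at $e=(w,w')$ is $(\chi(w)-\chi(w'))r_e$. Modulo $q_e$, this lies in the cluster
$$C_{e,j}=\{jr_e,\ jr_e+1,\ jr_e+2\},\qquad j=(\chi(w)-\chi(w'))\bmod3.$$
The unit vectors can complete the contribution to a target $t_e$ iff it avoids the window $\{t_e+1,t_e+2,t_e+3\}$. Every cluster is such a window. Since $r_e\ge5$, no window meets two clusters. Thus every target vector is a subset sum iff the graph is $\mathbb Z_3$-colorable.

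By the Chinese remainder theorem, identify the group with $\mathbb Z_{M_0}$, where $M_0=\prod_eq_e$. Multiply the items by $256$, add the items $1,2,4,\dots,128$, and put $M=256M_0$. ∎

Suppose the proposition's conclusion fails for all large $m$. Since $|E_{G_1}|\ge2^{-k}\,3.1^m$, we can apply Lemma 2.2 with $s=4$ to all three sets in turn. This gives a frame of size $\Omega(m/\log^3m)$ with every $\Lambda_j=\Gamma$. In such a frame, every value of $U$ is covered.

Given a graph, apply Lemma 6.1. Choose $m$ polynomially large with $N\le\sqrt m$, and put $h=\lceil2\sqrt m\,\rceil$. Use $N$ main variables as a vector $z$, and $h$ others as the binary digits of a counter $\ell\in[0,2^h)$. Put
$$U=c\cdot z+M\ell,\qquad u_i=U+g_i.$$
Let $a$ have $\ell=N$ and $b$ have $\ell=2^h-1$, with all other variables $0$.

**Colorable graphs.** For each integer $t\in[NM,(2^h-1)M]$, choose $z$ with $c\cdot z\equiv t\pmod M$. Since $0\le c\cdot z<NM$, the integer $(t-c\cdot z)/M$ is a possible value of the counter. So $t$ is covered. With the correct advice, Lemma 2.3 gives $b\unlhd a$.

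**Non-colorable graphs.** Take any well-formed advice. By (2), there is a $t_0$ such that $\{U\le t_0+jM\}$ is a common cut for every integer $j$. Between consecutive cuts, each $z$ admits at most one value of the counter. Every level of $AGR$ therefore contains at most a $2^{-h}$ fraction of the worlds.

Every source puts each world with $N+1\le\ell\le2^h-N-2$ after $a$ and before $b$. For large $m$, these worlds form a fraction
$$1-(2N+2)2^{-h}\ge1-2^{-\sqrt m}$$
of $\mathcal W$. If $b\unlhd a$, Pareto places them all in one level with $a$ and $b$. That level is fully connected, because Pareto also gives $a\prec b$. The profile would then satisfy both parts of the conclusion, contrary to our supposition. Hence $a\lhd b$.

The graph is thus non-colorable iff $a\lhd b$ for every well-formed advice string. This puts a $\Sigma_2^p$-complete problem in $\Pi_2^p$, a contradiction. ∎

## B Notation key

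- $\mathcal W=\{0,1\}^m$: the possible worlds
- $K=\{1,\dots,k\}$: the sources
- $u_i$: the affine function of source $i$
- $\prec$: the aggregate belief state
- $x\lhd y$: the level of $x$ precedes that of $y$
- $x\unlhd y$: the level of $x$ precedes or equals that of $y$
- $d_f(m)$: the least number of pairs that a source fails to control
- $E_G$: the pairs for which split $G$ forces $x\unlhd y$
- $\Gamma$, $\Lambda_j$: the four symbols encoding pairs of worlds, and those available at variable $j$
- $U$, $g_i$: the common and source-specific parts of a profile
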